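\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathbf{E}_d}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Minimax Time-Score Bounds for\\ Dequantified Diffusion-Schr\"odinger Bridges}
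\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based density ratio estimation integrates a time score along a path between two distributions, and the variance of this score is a standard measure of its stability. For the dequantified Schr\"odinger bridge interpolant (DSBI) with dequantization level $\varepsilon$, Chen et al.\ (2025) give a variance bound of order $d/\varepsilon^2$ and state that no other coupling has smaller variance.
We show that, with a suitable noise factor and an explicit change of time, DSBI has variance at most $(2+o(1))\,d\log^2(1/\varepsilon)$ for all marginals with finite second moments. This is \textbf{minimax optimal}, including the constant, over all couplings and schedules.
We also bound the true variance from both sides. In the time-integrated bound, $d$ can be replaced by the codimension of the data, and the weighted variance is finite without dequantization exactly when both marginals have finite entropy.
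The comparison between couplings is false as stated, and we prove corrected versions with sharp remainders. A key step is a bound on the transport cost of the entropic plan for arbitrary marginals, which is optimal up to a constant in dimension at least six.
\end{abstract}

\section{Introduction}

Many quantities in machine learning, including mutual information and importance weights, are computed from a ratio of two densities known only through samples. When the densities are far apart, a single classifier estimates this ratio poorly \citep{rhodes2020}. A common remedy joins them by a path $(q_t)$ and integrates the \emph{time score} $\partial_t\log q_t$ \citep{choi2022}. The variance of the time score is the squared size of the function that must be learned, so it is natural to ask how small it can be made.

\citet{chen2025} build the path from three ingredients: a Brownian bridge with noise factor $\gamma$, Gaussian dequantization at level $\varepsilon$, and optimal transport rearrangement (OTR), which pairs the endpoints by entropic optimal transport. The result is DSBI. With an arbitrary coupling in place of OTR, it is the dequantified diffusion bridge interpolant (DDBI). Their Theorem~3.7 states that DSBI has no larger time-score variance than any DDBI, and their Corollary~3.8 bounds the time score uniformly in $t$. \citet{chen2026a} later reduced the same variance expression numerically by learning the interpolation coefficients.

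The first limitation of these guarantees is their size. The bound is of order $d\gamma^4/\varepsilon^2$ at the boundary, and learning the coefficients leaves the worst case polynomial in $1/\varepsilon$ (Proposition~\ref{prop:previous}). We keep the bridge and change only the speed at which it is traversed. Let $W$ be an upper bound on the 2-Wasserstein distance between the marginals. On an explicit \emph{hyperbolic clock} $u$, and with $\gamma^2$ a fixed multiple of $\varepsilon+W^2/d$, we prove that DSBI satisfies
\[
 \sup_{u\in[0,1]}\Var(\text{time score at }u)\le 2d\,(\ell_*+8)^2,
 \qquad \ell_*=\arccosh\Big(1+\frac{W^2}{4d\varepsilon}\Big).
\]
The minimax value over all couplings and schedules is exactly $2d\,\ell_*^2$ (Theorems~\ref{thm:main} and~\ref{thm:minimax}).

The second limitation is that both papers compute the variance of the time score \emph{conditional on the endpoints}. This only bounds the true variance from above, and it ignores the regularity of the data. In fact, the stated comparison between DSBI and DDBI fails for two identical Gaussians (Proposition~\ref{prop:counter}). We show that the true variance is governed by an \emph{effective codimension} of the marginals, and its weighted integral by their entropy. Table~\ref{tab:compare} compares the resulting rates.

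\begin{table}[ht]
\centering
\caption{Worst-case time-score variance as $\varepsilon\to0$, for fixed $d$, $W$ and $\gamma$. The path variance is the integral of the variance over time. The last three rows are upper bounds from Theorem~\ref{thm:main}, to leading order. The two rates in bold are optimal.}
\label{tab:compare}
\vspace{4pt}
\begin{tabular}{lcc}
\toprule
 & Supremum over time & Path variance\\
\midrule
DSBI \citep{chen2025} & $\Theta(\varepsilon^{-2})$ & $\Theta(\varepsilon^{-1})$\\
Learned coefficients \citep{chen2026a}, any $\gamma$ & $\Omega(\varepsilon^{-1/2})$ & $\Omega(\varepsilon^{-1/2})$\\
\midrule
Ours, arbitrary marginals & $\boldsymbol{2d\log^2(1/\varepsilon)}$ & $2d\log^2(1/\varepsilon)$\\
Ours, marginals of dimension $k<d$ & $2d\log^2(1/\varepsilon)$ & $\boldsymbol{2(d-k)\log^2(1/\varepsilon)}$\\
Ours, marginals of finite entropy & $2d\log^2(1/\varepsilon)$ & $O(\log(1/\varepsilon))$\\
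\bottomrule
\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We reduce the uniform time-score bound for DSBI from polynomial to squared logarithmic in $1/\varepsilon$ (Theorem~\ref{thm:main}) and prove a matching lower bound (Theorem~\ref{thm:minimax}). In the sub-exponential norm, the logarithmic rate is optimal among all probability paths, for every pair of compactly supported marginals with different supports (Theorem~\ref{thm:allpaths}).
\item We give two-sided bounds on the true variance for every coupling, both at each time (Theorem~\ref{thm:pointwise}) and after integration (Theorem~\ref{thm:entropy}).
\item We determine how much transport cost OTR can lose in the worst case (Theorem~\ref{thm:cost}). This yields valid comparisons of DSBI with every DDBI, in Eq.~\eqref{eq:Ucompare} and Corollary~\ref{cor:compare}.
\end{itemize}

\section{Background}

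Throughout, $\mu_0$ and $\mu_1$ are probability measures on $\R^d$ with finite second moments. They need not have densities. For a coupling $\pi$ and $(X_0,X_1)\sim\pi$, put $D=X_1-X_0$ and $W_\pi^2=\E|D|^2$. The 2-Wasserstein distance is $W_2=\min_\pi W_\pi$. We write $\Id$ for the identity matrix, $\N_v=\N(0,v\Id)$, $\MI$ for mutual information, and $h$ for differential entropy, with $h=-\infty$ for laws that have no density. The vector $Z\sim\N_1$ is independent of $(X_0,X_1)$, and $\xi=|Z|^2-d$. The letter $C$ denotes a universal constant that may change between lines.

\subsection{Density Ratio Estimation}

For a smooth path of positive densities, $\log(q_1/q_0)=\int_0^1\partial_t\log q_t\dd t$. Time score matching \citep{choi2022} fits a model $s$ to the integrand by minimizing
\begin{equation}\label{eq:loss}
 \int_0^1\lambda(t)\,\E_{q_t}\big|\partial_t\log q_t-s(\cdot,t)\big|^2\dd t .
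\end{equation}
The time score has mean zero, so the value of this loss at $s=0$ is a weighted integral of its variance. The default weight of \citet{chen2025} is $\lambda(t)=\gamma^2t(1-t)$.

\subsection{Dequantified Bridge Interpolants}

Fix $\varepsilon\ge0$ and $\gamma^2>2\varepsilon$, and set $g=\gamma^2-2\varepsilon$. The DDBI with coupling $\pi$ is
\begin{equation}\label{eq:bridge}
 Y_t=(1-t)X_0+tX_1+\sqrt{v_t}\,Z,\qquad
 v_t=\gamma^2t(1-t)+\big(t^2+(1-t)^2\big)\varepsilon=\varepsilon+g\,t(1-t).
\end{equation}
It joins $\mu_0*\N_\varepsilon$ to $\mu_1*\N_\varepsilon$. DSBI is the case $\pi=\pi_\gamma$, where
\begin{equation}\label{eq:eot}
 \pi_\gamma=\operatorname*{argmin}_{\pi}\ \big\{W_\pi^2+2\gamma^2\MI(X_0;X_1)\big\}.
\end{equation}
For marginals of finite entropy, this is the entropic transport problem used by \citet{chen2025}. Their Theorem~3.7 concerns Eq.~\eqref{eq:bridge} with marginals $\mu_i$ that have already been smoothed once. Their Algorithm~2 corresponds to smoothed marginals and $\varepsilon=0$. Since our marginals are arbitrary, both cases are covered. When $\varepsilon=0$ we take $t\in(0,1)$.

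Let $q_t$ be the density of $Y_t$, and let $V^\pi(t)=\Var_{q_t}(\partial_t\log q_t)$. Differentiating the Gaussian kernel under the integral gives the known identity \citep{yu2025}
\begin{equation}\label{eq:score}
 (\partial_t\log q_t)(Y_t)=\E\Big[\frac{D\cdot Z}{\sqrt{v_t}}+\frac{\dot v_t}{2v_t}\,\xi\ \Big|\ Y_t\Big].
\end{equation}
The variables $D\cdot Z$ and $\xi$ are centered and uncorrelated, and $\E\xi^2=2d$. By Jensen's inequality,
\begin{equation}\label{eq:U}
 V^\pi(t)\le U^\pi(t):=\frac{W_\pi^2}{v_t}+\frac{d\,\dot v_t^2}{2v_t^2}.
\end{equation}
We call $U^\pi$ the \emph{conditional variance}. Corollary~3.8 of \citet{chen2025} is the consequence $\E_{q_t}|\partial_t\log q_t|\le\sqrt{U^\pi(t)}$. Equality holds in Eq.~\eqref{eq:U} for two point masses, and $U^\pi(0)=W_\pi^2/\varepsilon+dg^2/(2\varepsilon^2)$.

\section{Method}

We first control the transport term of Eq.~\eqref{eq:U} under OTR, and then replace the dimension in the noise term by a property of the data. The hyperbolic clock combines the two estimates into the main theorem.

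\subsection{The Cost of Optimal Transport Rearrangement}

\paragraph{Failure of the Exact Comparison.}
Theorem~3.7 of \citet{chen2025} asserts that $V^{\pi_\gamma}(t)\le V^\pi(t)$ for every $\pi$ and $t$. This fails even for the independent coupling.

\begin{proposition}\label{prop:counter}
Let $\mu_0=\mu_1=\N_{g/2}$. Then $V^{\mu_0\otimes\mu_1}(t)=0$ for all $t$, while $V^{\pi_\gamma}(t)>0$ for all $t\ne1/2$.
\end{proposition}

The proof is in Appendix~\ref{app:counter}. When $\gamma^2>4\varepsilon$, these marginals are themselves dequantized Gaussians. The original argument identifies $V^\pi$ with $U^\pi$, and then uses $W_{\pi_\gamma}\le W_\pi$. The latter inequality follows from Eq.~\eqref{eq:eot} for the independent coupling, but it does not hold for general $\pi$. The next theorem measures the defect.

\begin{theorem}[Worst-case Cost of OTR]\label{thm:cost}
For all marginals and all $\gamma>0$,
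\begin{equation}\label{eq:cost}
 W_{\pi_\gamma}^2\le W_2^2+d\gamma^2\Big[3+2\log\Big(1+\frac{W_2^2}{d\gamma^2}\Big)\Big].
\end{equation}
If $W_2^2\le d\gamma^2/1000$, then $W_{\pi_\gamma}^2\le1.95\,d\gamma^2$. Conversely, there is a universal $c_0>0$ such that, for every $d\ge6$, $\gamma>0$ and $W\ge0$, some marginals have $W_2=W$ and
\begin{equation}\label{eq:costlower}
 W_{\pi_\gamma}^2\ge W_2^2+c_0\,d\gamma^2\log\Big(e+\frac{W_2^2}{d\gamma^2}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:cost}. The marginals enter Eq.~\eqref{eq:cost} only through $W_2$, which is what a minimax bound requires. For every coupling $\pi$ and every $t$, the theorem gives
\begin{equation}\label{eq:Ucompare}
 U^{\pi_\gamma}(t)\le U^\pi(t)+\frac{d\gamma^2}{v_t}\Big[3+2\log\Big(1+\frac{W_2^2}{d\gamma^2}\Big)\Big].
\end{equation}
This is the correct comparison for the conditional variance. By Eq.~\eqref{eq:costlower}, its remainder is optimal up to a universal factor when $d\ge6$.

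\subsection{Effective Codimension for the True Time Score}

The noise term in Eq.~\eqref{eq:U} treats $Z$ as observed. The true time score sees only the part of the noise that can be recovered from $Y_t$.

\begin{definition}[Effective Codimension]
For $X\sim\mu$ independent of $Z$, and $v>0$, let
\[
 \kappa(\mu,v)=\tfrac12\,\E\Big(\E\big[\xi\mid X+\sqrt v\,Z\big]\Big)^2\in[0,d].
\]
\end{definition}

For a Gaussian with covariance eigenvalues $\lambda_j$, one finds $\kappa=\sum_j v^2/(v+\lambda_j)^2$. Thus $\kappa$ counts the directions in which the data are thinner than the noise. We write $\kappa_i(v)=\kappa(\mu_i,v)$. Let $\psi$ be the nondecreasing function with $\psi(\delta)=\delta\log(e/\delta)$ on $[0,1]$ and $\psi=1$ on $[1,\infty)$.

\begin{theorem}[Pointwise Variance]\label{thm:pointwise}
Let $\bar t=\min\{t,1-t\}$, and let $i=0$ if $t\le1/2$ and $i=1$ otherwise. For every coupling $\pi$,
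\begin{equation}\label{eq:pointwise}
 \Big|\sqrt{V^\pi(t)}-\frac{|\dot v_t|}{v_t}\sqrt{\kappa_i(v_t)/2}\Big|
 \le\frac{W_\pi}{\sqrt{v_t}}+C\sqrt d\,\frac{|\dot v_t|}{v_t}\,\psi\Big(\frac{\bar t\,W_\pi}{\sqrt{v_t}}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:pointwise}. Since $\bar t\le2v_t/g$, the right side is $O(v_t^{-1/2}\log(1/v_t))$ as $v_t\to0$ with $d$, $g$ and $W_\pi$ fixed. The bound $\sqrt{U^\pi}$ is of the larger order $1/v_t$. Hence the coefficient of the leading boundary singularity is $\kappa_i$ in place of $d$, and no coupling can change it.

\paragraph{Weighted Variance and Entropy.}
Define
\[
 b=\sqrt{\tfrac14+\tfrac{\varepsilon}{g}},\qquad \omega_\pi=\frac{W_\pi}{\sqrt g},\qquad
 \cA^\pi=\frac1{gb}\int_0^1v_t\,V^\pi(t)\dd t .
\]
At $\varepsilon=0$, the weighted variance $\cA^\pi$ is $2/\gamma^2$ times the loss in Eq.~\eqref{eq:loss} at $s=0$ with the default weight. With $\bar v=v_{1/2}$, set
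\[
 \cK_i=\int_\varepsilon^{\bar v}\kappa_i(v)\,\frac{\mathrm{d}v}{v},\qquad
 \cE_i=h(\mu_i*\N_{\bar v})-h(\mu_i*\N_\varepsilon).
\]
The \emph{entropy gain} $\cE_i$ lies between $0$ and $\frac d2\log(\bar v/\varepsilon)$, and a point mass attains the upper value.

\begin{theorem}[Entropy Bounds]\label{thm:entropy}
For every $\varepsilon\ge0$ and every coupling $\pi$,
\begin{equation}\label{eq:action}
 \cK_0+\cK_1-Cd\log(e+\omega_\pi)\ \le\ \cA^\pi\ \le\ \cK_0+\cK_1+2\omega_\pi^2+6\sqrt d\,\omega_\pi+Cd\log(e+\omega_\pi),
\end{equation}
and
\begin{equation}\label{eq:entropy}
 \frac{4\cE_i-2d}{d+4}\le\cK_i\le2\cE_i+\frac d2 .
\end{equation}
In particular, at $\varepsilon=0$, $\cA^\pi$ is finite if and only if $h(\mu_0)$ and $h(\mu_1)$ are both finite.
\end{theorem}

The proof is in Appendix~\ref{app:entropy}. In contrast, at $\varepsilon=0$ the weighted integral of $U^\pi$ is infinite for all marginals. The factor $2$ in Eq.~\eqref{eq:entropy} is optimal, because $\cK_i=2\cE_i$ for a point mass. We can now compare the true variances of DSBI and DDBI.

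\begin{corollary}[Comparison with Every Coupling]\label{cor:compare}
Let $\gamma^2\ge4\varepsilon$ and $\omega_*=W_2/\sqrt g$. For every coupling $\pi$,
\begin{equation}\label{eq:Acompare}
 \cA^{\pi_\gamma}\le\cA^\pi+2\omega_*^2+C\sqrt d\,\omega_*+Cd\log(ed+\omega_\pi).
\end{equation}
For $d\ge2$, the coefficient $2$ cannot be replaced by a smaller constant, even for the independent coupling.
\end{corollary}

The proof is in Appendix~\ref{app:compare}. The remainder stays bounded as $\varepsilon\to0$, even when both weighted variances diverge.

\subsection{Hyperbolic Clock for Uniformly Bounded Time Scores}

Let $\varepsilon>0$. We define the \emph{hyperbolic clock} by
\begin{equation}\label{eq:clock}
 t(u)=\tfrac12+b\tanh\big(\ell(u-\tfrac12)\big),\qquad
 \ell=\arccosh\frac{\gamma^2}{2\varepsilon}\le\log\frac{\gamma^2}{\varepsilon}.
\end{equation}
Since $\tanh(\ell/2)=1/(2b)$, this is a smooth increasing bijection of $[0,1]$. It depends only on $\gamma^2/\varepsilon$. The path $p_u=q_{t(u)}$ passes through the same distributions as before and gives the same log ratio. Write $\widehat V^\pi(u)=\Var_{p_u}(\partial_u\log p_u)$.

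\begin{theorem}[Main Theorem]\label{thm:main}
For every coupling $\pi$,
\begin{equation}\label{eq:general}
 \sup_u\widehat V^\pi(u)\le\max\{2d,\omega_\pi^2\}\,\ell^2,\qquad
 \int_0^1\widehat V^\pi(u)\dd u=\ell\,\cA^\pi .
\end{equation}
If $\gamma^2\ge1000\,(\varepsilon+W_2^2/d)$, then DSBI satisfies
\begin{align}
 \sup_u\widehat V^{\pi_\gamma}(u)&\le2d\log^2\frac{\gamma^2}{\varepsilon},\label{eq:mainsup}\\
 \int_0^1\widehat V^{\pi_\gamma}(u)\dd u&\le\big(2\cE_0+2\cE_1+Cd\log(ed)\big)\log\frac{\gamma^2}{\varepsilon}.\label{eq:mainint}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The number $1000$ is not optimized, and it affects Eq.~\eqref{eq:mainsup} only inside the logarithm.

The bound in Eq.~\eqref{eq:mainint} adapts to the data. Say that $\mu$ has \emph{dimension} $k$ if $h(\mu*\N_v)/\log v\to(d-k)/2$ as $v\to0$. This is the Gaussian-smoothing form of the information dimension. For example, a law of finite entropy on a $k$-dimensional affine subspace has dimension $k$. For marginals of dimensions $k_0,k_1$ and fixed $\gamma$, Eq.~\eqref{eq:mainint} gives
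\begin{equation}\label{eq:dimension}
 \int_0^1\widehat V^{\pi_\gamma}(u)\dd u\le\big(2d-k_0-k_1+o(1)\big)\log^2(1/\varepsilon).
\end{equation}
If both marginals have finite entropy in $\R^d$, the bound is $O(\log(1/\varepsilon))$.

\subsection{Minimax Optimality}

\paragraph{All Couplings and Schedules.}
By an \emph{interpolant} we mean a path of laws
\[
 p_u=\operatorname{Law}(\alpha_uX_0+\beta_uX_1+\sigma_uZ),
\]
with any coupling and any $C^1$ scalar schedules such that $\sigma_u>0$, $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=0$ and $\sigma_0^2=\sigma_1^2=\varepsilon$. All of these choices may depend on the marginals. Let $V_p(u)$ be the variance of its time score.

\begin{theorem}[Minimax Variance]\label{thm:minimax}
Suppose that $\mu_0$ and $\mu_1$ are supported on parallel affine subspaces of dimension $k<d$ at distance $R$. Then every interpolant satisfies
\begin{equation}\label{eq:lower}
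 \int_0^1V_p(u)\dd u\ge2(d-k)\arccosh^2\Big(1+\frac{R^2}{4(d-k)\varepsilon}\Big).
\end{equation}
Moreover, for $W>0$ and $\ell_*=\arccosh(1+W^2/(4d\varepsilon))$,
\begin{equation}\label{eq:minimax}
 \sup_{W_2\le W}\ \inf_p\ \sup_uV_p(u)=\sup_{W_2\le W}\ \inf_p\int_0^1V_p(u)\dd u=2d\,\ell_*^2,
\end{equation}
where the outer supremum is over marginals and the infimum is over interpolants. For all marginals with $W_2\le W$, DSBI with $\gamma^2=1000(\varepsilon+W^2/d)$ has $\sup_u\widehat V^{\pi_\gamma}(u)\le2d(\ell_*+8)^2$.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. Eq.~\eqref{eq:lower} also shows that the constant in Eq.~\eqref{eq:dimension} is optimal for each integer $k_0=k_1<d$. The earlier schedules cannot reach these rates.

\begin{proposition}\label{prop:previous}
Let the marginals be point masses at distance $W\ge\sqrt{d\varepsilon}$. Consider an interpolant with $\frac12\le\alpha_u^2+\beta_u^2\le1$ and $\sigma_u^2=\gamma^2u(1-u)+(\alpha_u^2+\beta_u^2)\varepsilon$, for any $\gamma\ge0$. Then $\int_0^1V_p(u)\dd u\ge\frac13W\sqrt{d/\varepsilon}$.
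\end{proposition}

The proof is in Appendix~\ref{app:previous}. This family contains both the affine and the spherical DDBI schedules of \citet{chen2026a}.

\paragraph{All Probability Paths.}
The restriction to interpolants in Theorem~\ref{thm:minimax} is necessary. A suitably timed mixture of the two endpoint densities has bounded time-score variance, because its time score is large only on sets of small probability. The sub-exponential norm detects such sets. For a jointly measurable path of positive densities that is $C^1$ in $u$, define
\[
 K(p)=\inf\big\{K>0:\ \E_{p_u}\exp\big(|\partial_u\log p_u|/K\big)\le2\ \text{ for all }u\in[0,1]\big\}.
\]

\begin{theorem}[Optimality under a Support Mismatch]\label{thm:allpaths}
Let $\mu_0,\mu_1$ have compact supports, and let $R$ be the diameter of their union. On the hyperbolic clock, every DDBI satisfies
\[
 K(p)\le C\big(\sqrt d+R/\sqrt g\big)\log(\gamma^2/\varepsilon).
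\]
If the supports differ, then every such path from $\mu_0*\N_\varepsilon$ to $\mu_1*\N_\varepsilon$, interpolant or not, satisfies $K(p)\ge\log(1/\varepsilon)-O(1)$ as $\varepsilon\to0$. The $O(1)$ term depends only on the marginals.
\end{theorem}

The proof is in Appendix~\ref{app:allpaths}.

\section{Analysis and Discussion}

\textbf{Size of the Improvement.}
We report no training experiments, but the gain can be evaluated in closed form. Take the defaults $\gamma^2=0.5$ and $\varepsilon=10^{-5}$ of \citet{chen2025}, and two point masses with $W_2^2=2dg\approx d$. On the original clock, the variance is about $1.25\times10^9\,d$ at the boundary, and the path variance is about $5\times10^4\,d$. On the hyperbolic clock, the variance is constant and equal to $2d\ell^2\approx234\,d$, which is the minimax value.

\textbf{Choice of $\gamma^2$.}
The proof of Theorem~\ref{thm:minimax} attains the minimax value with an unregularized optimal coupling and $\gamma^2=2\varepsilon+W^2/(2d)$. The variance profile of the Brownian bridge therefore already has the optimal shape. For a general coupling, the bound $2d\ell^2$ holds as soon as $W_\pi^2\le2dg$, a condition that can be checked from sampled pairs.

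\textbf{Role of OTR.}
By Theorem~\ref{thm:entropy}, the coupling changes the weighted variance only by an amount that is bounded as $\varepsilon\to0$. The benefit of OTR is that the guarantee depends on $W_2$ alone. The corresponding bound for the independent coupling grows with the variances of the marginals.

\section{Related Works}

\textbf{Density Ratio Estimation.}
Path-based estimators were developed by \citet{rhodes2020} and \citet{choi2022}. \citet{yu2025} introduced conditional time score matching and weighted the loss by the inverse conditional variance. The bridges studied here are those of \citet{chen2025}, and they are stochastic interpolants in the sense of \citet{albergo2023}. The closest later work is \citet{chen2026a}, which proposes minimizing the path variance. Its closed-form expression is the integrated conditional variance, which can exceed the true path variance by Proposition~\ref{prop:counter}.

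\textbf{Optimal Paths and Schedules.}
The Fisher geometry of isotropic Gaussians is hyperbolic \citep{atkinson1981}. For path sampling between two Gaussians, \citet{gelman1998} showed that inflating the variance along an ellipse makes the cost squared logarithmic in their distance. Our clock and the proof of Eq.~\eqref{eq:lower} use this classical geometry. What we add is the guarantee for the entropic coupling of arbitrary marginals, and the analysis of the true variance. Mixture paths are analyzed by \citet{chehab2023}, and logarithmic noise parametrizations are standard for diffusion models \citep{kingma2021}. Recent work optimizes schedules for sampling and flow matching criteria \citep{becker2026,claustre2026}. \citet{helbling2026} observe that time can be inferred from the directions normal to the data, an effect related to our effective codimension. The norm in Theorem~\ref{thm:allpaths} comes from the information geometry of \citet{pistone1995}.

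\textbf{Entropic Optimal Transport.}
Convergence rates for the regularized value were proved by \citet{carlier2023} and \citet{eckstein2024}; see also \citet{cardoso2026}. The closest result to Theorem~\ref{thm:cost} is that of \citet{malamut2023}. For fixed marginals with finite entropy and a finite moment of order greater than two, they show that $W_{\pi_\gamma}^2-W_2^2=\Theta(\gamma^2)$ as $\gamma\to0$, with constants that depend on the marginals. Theorem~\ref{thm:cost} is uniform in the marginals and shows that uniformity costs a logarithm. The idea of describing an optimal pair through its midpoint, known as Minty's trick, is taken from this literature.

\section{Conclusions}

On the hyperbolic clock, DSBI attains the minimax time-score variance to leading order (Theorems~\ref{thm:main} and~\ref{thm:minimax}). Its true variance is controlled from both sides by the effective codimension and the entropy of the marginals (Theorems~\ref{thm:pointwise} and~\ref{thm:entropy}). OTR does not always minimize this variance, and Eqs.~\eqref{eq:Ucompare} and~\eqref{eq:Acompare} quantify how much it can lose.

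Our results concern the population plan $\pi_\gamma$ and the exact time score. The statements for arbitrary couplings also apply to minibatch couplings, but Theorem~\ref{thm:cost} does not. We do not bound the error of a trained network. We also leave open whether the logarithm in Eq.~\eqref{eq:cost} is needed for $d\le5$, and whether the factor $d+4$ in Eq.~\eqref{eq:entropy} has the right order.

\section*{Impact Statement}
This work is theoretical and uses no data. We foresee no direct societal effects.

\appendix

\section{Proofs}

The standard facts (F1)--(F4) used below are stated in Appendix~\ref{app:prelim}. In angles and Gaussian normalizing constants, $\pi$ is the usual number.

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

\begin{proof}
If $(X_0,X_1)$ is jointly Gaussian with cross-covariance $c\,\Id$, then $q_t=\N_{\tau_t}$ with
\[
 \tau_t=\big(t^2+(1-t)^2\big)\frac g2+2ct(1-t)+v_t=\frac{\gamma^2}2+2ct(1-t).
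\]
The time-score variance is $\frac d2(\dot\tau_t/\tau_t)^2$. It vanishes for the independent coupling, where $c=0$. By (F1), $\pi_\gamma$ is the Gaussian coupling whose parameter $c\in(0,g/2)$ solves $c/(g^2/4-c^2)=\gamma^{-2}$. For this coupling, $\dot\tau_t=2c(1-2t)\ne0$ when $t\ne1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

\begin{proof}
By scaling we may take $\gamma=1$. Put $w=W_2^2/d$ and $r=W_{\pi_\gamma}^2/d$, and let $\mathcal O$ be the minimum in Eq.~\eqref{eq:eot}. Let $(X_0,X_1)$ be a $W_2$-optimal pair, and set
\[
 M=\tfrac12(X_0+X_1),\qquad S=M+Z/\sqrt2,\qquad h_0=h(\mu_0*\N_{1/2}).
\]
Both $h(S)$ and $h_0$ are finite. We bound $\mathcal O$ from above by $h(S)$ and from below by $h_0$, and then compare these entropies.

\textbf{(1) Upper bound on $\mathcal O$.}
Given $S$, draw $X_0'$ and $X_1'$ independently, so that $(X_i',S)$ has the law of $(X_i,S)$ for each $i$. Then $(X_0',X_1')$ is a coupling of $\mu_0$ and $\mu_1$. Let $M'=\frac12(X_0'+X_1')$ and
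\[
 c=\E\big[(X_0-\E[X_0\mid S])\cdot(X_1-\E[X_1\mid S])\big].
\]
Since $x\cdot y\le|(x+y)/2|^2$, we have $c\le\E|M-\E[M\mid S]|^2\le\E|M-S|^2=d/2$. Also $\E[X_0'\cdot X_1']=\E[X_0\cdot X_1]-c$ and $\E[S\cdot M']=\E[S\cdot M]$. Therefore
\[
 \E|X_1'-X_0'|^2=dw+2c,\qquad \E|S-M'|^2=(d-c)/2 .
\]
By (F2),
\begin{align*}
 \MI(X_i';S)&\le\MI(X_0,X_1;S)=h(S)-\tfrac d2\log(\pi e),\\
 \MI(X_0',X_1';S)&\ge h(S)-\tfrac d2\log\big(\pi e(1-c/d)\big).
\end{align*}
Conditional independence and the chain rule give
\[
 \MI(X_0';X_1')=\MI(X_0';S)+\MI(X_1';S)-\MI(X_0',X_1';S).
\]
Using this coupling in Eq.~\eqref{eq:eot}, we obtain
\[
 \mathcal O\le dw+2h(S)-d\log(\pi e)+2c+d\log(1-c/d).
\]
The function $c\mapsto2c+d\log(1-c/d)$ is nondecreasing for $c\le d/2$. Hence
\begin{equation}\label{eq:Oupper}
 \mathcal O\le dw+d+2h(S)-d\log(2\pi e).
\end{equation}

\textbf{(2) Lower bound on $\mathcal O$.}
Let $(X_0^*,X_1^*)\sim\pi_\gamma$ be independent of $Z$, and let $A^*=X_0^*+Z/\sqrt2$. Then $\E|A^*-X_1^*|^2=d(r+\frac12)$. By (F2),
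\begin{equation}\label{eq:Olower}
 \mathcal O\ge dr+2\MI(A^*;X_1^*)\ge dr+2h_0-d\log\big(2\pi e(r+\tfrac12)\big).
\end{equation}

\textbf{(3) Comparison of the entropies.}
With $a=\sqrt{w/2}$, we claim that
\begin{equation}\label{eq:hwi}
 h(S)-h_0\le d\log(1+a).
\end{equation}
This is a case of the dimensional HWI inequality \citep{erbar2015}, and we give a direct proof. If $a=0$, then $M=X_0$ and there is nothing to prove. Otherwise let $\varrho=1/(1+a)$ and
\[
 A=X_0+\big(\varrho Z+\sqrt{1-\varrho^2}\,Z'\big)/\sqrt2,
\]
where $Z'\sim\N_1$ is independent of everything else. Then $h(A)=h_0$ and $\E|S-A|^2=\frac d2(a^2+2-2\varrho)$. Moreover, $h(A\mid S)\ge h(A\mid X_0,X_1,Z)=\frac d2\log(\pi e(1-\varrho^2))$. So
\[
 h(S)-h_0=h(S\mid A)-h(A\mid S)\le\frac d2\log\frac{a^2+2-2\varrho}{1-\varrho^2}
 =\frac d2\log\frac{(1+a)(a^2+a+2)}{a+2}.
\]
Since $a^2+a+2\le(1+a)(a+2)$, Eq.~\eqref{eq:hwi} follows.

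\textbf{(4) The upper bounds.}
Eqs.~\eqref{eq:Oupper}--\eqref{eq:hwi} give
\begin{equation}\label{eq:master}
 f(r):=r-\log(r+\tfrac12)\le w+1+2\log\big(1+\sqrt{w/2}\big).
\end{equation}
The function $f$ increases on $[\frac12,\infty)$. By Cauchy--Schwarz, $(1+\sqrt{w/2})^2\le\frac32(1+w)$, so the right side is at most $w+1+\log\frac32+\log(1+w)$. Let $r_1=w+3+2\log(1+w)$. Then $r_1+\frac12\le\frac72(1+w)$, so $f(r_1)\ge w+3-\log\frac72+\log(1+w)$. Since $\log\frac{21}4<2$, we conclude that $r\le r_1$. This is Eq.~\eqref{eq:cost}.

If $w\le10^{-3}$, the right side of Eq.~\eqref{eq:master} is at most $1+w+\sqrt{2w}<1.05$. Since $f(1.95)>1.05$, we get $r\le1.95$.

\textbf{(5) An example in $\R^6$.}
Let $\Lambda\ge\Lambda_0:=3^{20}$ and $\eta=\frac1{10}\log\Lambda$. Choose positive $a_1,a_2,a_3$ with $a_1^2=\Lambda/4-\eta$, $a_2^2=\Lambda/2$ and $a_3^2=\Lambda/4$. In $\mathbb C^3=\R^6$, consider the simple closed curves
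\[
 x_0(\phi)=(a_1e^{\mathrm i\phi},\,a_2e^{2\mathrm i\phi},\,a_3e^{3\mathrm i\phi}),\qquad
 x_1(\phi)=(-a_1e^{\mathrm i\phi},\,a_2e^{2\mathrm i\phi},\,a_3e^{3\mathrm i\phi}).
\]
Let $\mu_i$ be the law of $x_i(\phi)$ for a uniform angle $\phi$. Both laws are centered. Using $4\sin^2z\cos z=\cos z-\cos3z$, we find
\[
 \tfrac12|x_0(\phi)-x_1(\phi+z)|^2=2a_1^2+\Phi(z),\qquad
 \Phi(z)=\Lambda\sin^2z\,(1+\cos z)+\eta(1-\cos z).
\]
Since $\Phi\ge0=\Phi(0)$, we have $W_2^2=4a_1^2\le\Lambda$. Now draw $z$ on the circle, independently of $\phi$, with density proportional to $e^{-\Phi}$. The pair $(x_0(\phi),x_1(\phi+z))$ has the correct marginals, so its law is $\pi_\gamma$ by (F1).

The function $\Phi$ has a narrow minimum at $0$ and a slightly higher but much wider valley at $\pi$. For $|z|\le\pi/2$ we have $\Phi(z)\ge4\Lambda z^2/\pi^2$. For $|z-\pi|\le\Lambda^{-1/4}$ we have $\Phi(z)\le\frac\Lambda2(z-\pi)^4+2\eta\le\frac12+2\eta$. Therefore
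\[
 \int_{\cos z\ge0}e^{-\Phi}\dd z\le3\Lambda^{-1/2}\le\Lambda^{-9/20}\le\int_{\cos z<0}e^{-\Phi}\dd z .
\]
So $\cos z<0$ with probability at least $1/2$, and on this event $\Phi\ge\eta$. Thus
\[
 W_{\pi_\gamma}^2-W_2^2=2\,\E\Phi(z)\ge\tfrac1{10}\log\Lambda .
\]

\textbf{(6) The lower bound for all $d\ge6$ and $W$.}
For centered marginals, translating $\mu_1$ by $m$ adds $|m|^2$ to the cost of every coupling and preserves mutual information. It therefore suffices to find centered marginals with $W_2\le W$ and $W_{\pi_\gamma}^2-W_2^2\ge c_0d\log(e+W^2/d)$.

If $W^2/d\ge\Lambda_0$, take $\Lambda=W^2/d$ and the product of $\lfloor d/6\rfloor\ge d/12$ copies of the example, with zeros in the remaining coordinates. The entropic plan is a product by (F1), and both costs are additive. Hence $W_2\le W$ and the excess is at least $\frac d{120}\log\Lambda$. If $W^2/d<\Lambda_0$, take $\mu_0=\mu_1=\N_1$. By (F1), the entropic plan has correlation $(\sqrt5-1)/2$ in each coordinate, so the excess is $(3-\sqrt5)d$. A small universal $c_0$ covers both cases.
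\end{proof}

\subsection{Proof of Theorem~\ref{thm:pointwise}}\label{app:pointwise}

We first show that the effective codimension is stable under small displacements.

\begin{lemma}\label{lem:stable}
If $X\sim\mu$ and $X'\sim\mu'$ satisfy $\E|X-X'|^2\le\delta^2v$, then
\[
 \big|\sqrt{\kappa(\mu,v)}-\sqrt{\kappa(\mu',v)}\big|\le C\sqrt d\,\psi(\delta).
\]
\end{lemma}

\begin{proof}
By scaling, take $v=1$. Since $\kappa\le d$, we may assume $0<\delta\le1$. Let $\varphi$ be the density of $\N_1$, and put $A(z)=\sqrt{\varphi(z)}$ and $B(z)=(|z|^2-d)A(z)$. These functions are radial, and Gaussian moments give
\[
 \int(\partial_1A)^2=\tfrac14,\qquad \int(\partial_1B)^2=\tfrac14\E\big[Z_1^2(\xi-4)^2\big]=\tfrac{d+4}2 .
\]
For $y\in\R^d$, regard $a_y=A(y-X)$ and $b_y=B(y-X)$ as vectors in $L^2(\mathbb P)$, and let $\hat a_y=a_y/\|a_y\|$. Define $a'_y,b'_y,\hat a'_y$ in the same way from $X'$. The bound $\|F(\cdot-x)-F\|_{L^2}\le|x|\,\|\partial_1F\|_{L^2}$ for radial $F$ gives
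\begin{equation}\label{eq:shift}
 \int\|a_y-a'_y\|^2\dd y\le\frac{\delta^2}4,\qquad \int\|b_y-b'_y\|^2\dd y\le\frac{d+4}2\,\delta^2 .
\end{equation}
Let $\rho$ be the density of $X+Z$, and let $m(y)=\E[\xi^2\mid X+Z=y]$. By Bayes' rule,
\[
 \|a_y\|^2=\rho(y),\qquad\|b_y\|^2=\rho(y)m(y),\qquad2\kappa(\mu,1)=\int\langle\hat a_y,b_y\rangle^2\dd y .
\]
We have $|\langle\hat a_y,b_y\rangle-\langle\hat a'_y,b'_y\rangle|\le\|b_y-b'_y\|+\|\hat a_y-\hat a'_y\|\,\|b_y\|$. Since $a_y$ and $a_y'$ are nonnegative,
\[
 \|\hat a_y-\hat a'_y\|^2\le\min\big\{2,\ 4\|a_y-a'_y\|^2/\rho(y)\big\}.
\]
For $T>0$, the inequality $m\le T+(m-T)_+$ therefore yields
\[
 \|\hat a_y-\hat a'_y\|^2\|b_y\|^2\le4T\|a_y-a'_y\|^2+2\rho(y)(m(y)-T)_+ .
\]
Apply the triangle inequality in $L^2(\mathrm dy)$, Eq.~\eqref{eq:shift} and conditional Jensen. This gives
\begin{equation}\label{eq:stab}
 \big|\sqrt{2\kappa(\mu,1)}-\sqrt{2\kappa(\mu',1)}\big|\le\delta\sqrt{(d+4)/2}+\big(T\delta^2+2\,\E(\xi^2-T)_+\big)^{1/2}.
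\end{equation}
Finally, $\E e^{\lambda\xi}=e^{-\lambda d}(1-2\lambda)^{-d/2}\le e^{2d\lambda^2}$ for $|\lambda|\le1/4$, so
\begin{equation}\label{eq:chi}
 \E\exp\big(|\xi|/(4\sqrt d)\big)\le3 .
\end{equation}
Since $\xi^2\le Cd\,e^{|\xi|/(8\sqrt d)}$, it follows that $\E(\xi^2-T)_+\le Cd\,e^{-\sqrt T/(8\sqrt d)}$. Taking $\sqrt T=16\sqrt d\log(e/\delta)$ in Eq.~\eqref{eq:stab} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pointwise}]
Let $\nu_t$ be the law of $(1-t)X_0+tX_1$. In Eq.~\eqref{eq:score}, the conditional expectation of the first term has $L^2$ norm at most $W_\pi/\sqrt{v_t}$. That of the second has norm exactly $(|\dot v_t|/v_t)\sqrt{\kappa(\nu_t,v_t)/2}$. The $L^2$ distance from $(1-t)X_0+tX_1$ to $X_i$ is $\bar t\,W_\pi$. The triangle inequality and Lemma~\ref{lem:stable} give Eq.~\eqref{eq:pointwise}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

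\begin{proof}
Write $\omega=\omega_\pi$.

\textbf{(1) Change of variable.}
Put $t=\frac12+b\tanh\theta$ for $|\theta|<\ell/2$, where $\ell$ is defined in Eq.~\eqref{eq:clock} and $\ell=\infty$ if $\varepsilon=0$. Then
\[
 v_t=gb^2\sech^2\theta,\qquad\frac{\mathrm dt}{\mathrm d\theta}=\frac{v_t}{gb},\qquad\frac{\mathrm d\log v_t}{\mathrm d\theta}=-2\tanh\theta .
\]
By Eq.~\eqref{eq:score}, the time score in the variable $\theta$ is
\begin{equation}\label{eq:thetascore}
 \E\Big[\sech\theta\,\frac{D\cdot Z}{\sqrt g}-\tanh\theta\;\xi\ \Big|\ Y_t\Big].
\end{equation}
Call its variance $\widetilde V(\theta)=(\mathrm dt/\mathrm d\theta)^2V^\pi(t)$. Then $\cA^\pi=\int_{-\ell/2}^{\ell/2}\widetilde V\dd\theta$.

\textbf{(2) Proof of Eq.~\eqref{eq:action}.}
With $\nu_t$ as in Appendix~\ref{app:pointwise}, let $Q(\theta)=2\tanh^2\theta\;\kappa(\nu_t,v_t)\le2d$. Expanding the square of Eq.~\eqref{eq:thetascore}, and using $\widetilde V\ge0$, gives
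\begin{equation}\label{eq:VQ}
 -\min\big\{2d,\ 2\sqrt{2d}\,\omega\sech\theta\big\}\le\widetilde V-Q\le\omega^2\sech^2\theta+2\sqrt{2d}\,\omega\,|\tanh\theta|\sech\theta .
\end{equation}
The right side has integral $2\omega^2+4\sqrt{2d}\,\omega\le2\omega^2+6\sqrt d\,\omega$ over $\R$. Put $\delta_\theta=\sqrt2\,\omega e^{-|\theta|}$. The left side is at least $-4d\,\psi(\delta_\theta)$.

We have $v_t\ge g\bar t/2$. Since $b\ge\frac12$, we also have $\bar t\le\frac12(1-|\tanh\theta|)\le e^{-2|\theta|}$. Hence $\bar t\,W_\pi/\sqrt{v_t}\le\delta_\theta$. Lemma~\ref{lem:stable} and the bound $\kappa\le d$ now give
\begin{equation}\label{eq:Qk}
 \big|Q(\theta)-2|\tanh\theta|\,\kappa_i(v_t)\big|\le Cd\,\psi(\delta_\theta)+2d\,(1-|\tanh\theta|).
\end{equation}
These errors are integrable, because
\[
 \int_\R\psi(\delta_\theta)\dd\theta=2\int_0^{\sqrt2\omega}\frac{\psi(x)}x\dd x\le C\log(e+\omega),\qquad
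 \int_\R(1-|\tanh\theta|)\dd\theta=2\log2 .
\]
On each half of the interval, $v_t$ runs monotonically between $\varepsilon$ and $\bar v$, and $|\mathrm d\log v_t|=2|\tanh\theta|\dd\theta$. So the integral of $2|\tanh\theta|\,\kappa_i(v_t)$ is $\cK_0+\cK_1$. Integrating Eqs.~\eqref{eq:VQ} and~\eqref{eq:Qk} proves Eq.~\eqref{eq:action}, including the case where $\cK_0+\cK_1$ is infinite.

\textbf{(3) Identities along the heat flow.}
Fix $i$ and $v>0$, and let $\rho$ be the density of $Y=X_i+\sqrt vZ$. Set
\[
 s=\nabla\log\rho,\qquad H=\nabla^2\log\rho,\qquad L=\Delta\rho/\rho=\tr H+|s|^2,
\]
and, with expectations under $\rho$,
\[
 F(v)=\E|s|^2,\qquad G(v)=\E\|H\|_{\mathrm{HS}}^2,\qquad J(v)=\E L^2 .
\]
Differentiating the Gaussian kernel gives
\[
 s=-\E[Z\mid Y]/\sqrt v,\qquad H=(\operatorname{Cov}(Z\mid Y)-\Id)/v,\qquad L=\E[\xi\mid Y]/v .
\]
In particular, $vF\le d$, $H\succeq-\Id/v$ and $\kappa_i(v)=v^2J/2$.

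We now integrate by parts, in the manner of \citet{jungel2008}. Each ratio $\partial^\alpha\rho/\rho$ is the conditional expectation of a polynomial in $Z$, so it lies in $L^p(\rho)$ for every finite $p$. Polynomials in these ratios are closed under differentiation. If the components of a vector field $\Psi$ are such polynomials, then $\rho\Psi\in W^{1,1}(\R^d)$, and hence $\E[\nabla\cdot\Psi+\Psi\cdot s]=0$. The choices $\Psi=Ls$, $\Psi=Hs$ and $\Psi=|s|^2s$ give, in turn,
\begin{align*}
 \E[s\cdot\nabla\tr H]+2\,\E[s^\top Hs]+J&=0,\\
 \E[s\cdot\nabla\tr H]+\E[s^\top Hs]+G&=0,\\
 2\,\E[s^\top Hs]+\E[|s|^2L]&=0 .
\end{align*}
The first two identities show that
\begin{equation}\label{eq:Jupper}
 J=G-\E[s^\top Hs]\le G+F/v .
\end{equation}
The third identity and $|s|^2=L-\tr H$ then give $2G=J+\E[L\tr H]$. By Cauchy--Schwarz, $\E[L\tr H]\le\sqrt{dJG}\le G+dJ/4$. Therefore
\begin{equation}\label{eq:Jlower}
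 J\ge\frac{4G}{d+4}.
\end{equation}

\textbf{(4) Proof of Eq.~\eqref{eq:entropy}.}
Suppose first that $\varepsilon>0$. By (F3), $\int_\varepsilon^{\bar v}F\dd v=2\cE_i$ and $F'=-G$. Hence
\[
 \int_\varepsilon^{\bar v}vG\dd v=2\cE_i+\varepsilon F(\varepsilon)-\bar vF(\bar v)\in[2\cE_i-d,\ 2\cE_i+d].
\]
Since $\cK_i=\frac12\int_\varepsilon^{\bar v}vJ\dd v$, Eqs.~\eqref{eq:Jupper} and~\eqref{eq:Jlower} give Eq.~\eqref{eq:entropy}. This calculation is valid for any limits $0<\varepsilon<\bar v$. The case $\varepsilon=0$ follows by letting the lower limit decrease to zero with $\bar v$ fixed, using (F3). At $\varepsilon=0$, $\cE_i$ is finite exactly when $h(\mu_i)$ is finite, which proves the last assertion.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:compare}}\label{app:compare}

\begin{proof}
\textbf{(1) The inequality.}
Since $\log(1+w)\le\sqrt w$ for $w\ge0$, Eq.~\eqref{eq:cost} implies $W_{\pi_\gamma}\le W_2+\sqrt{3d}\,\gamma$. As $g\ge\gamma^2/2$, we get $\omega_{\pi_\gamma}\le\omega_*+\sqrt{6d}$. Apply the upper bound of Eq.~\eqref{eq:action} to $\pi_\gamma$ and the lower bound to $\pi$, and use $\omega_*\le\omega_\pi$.

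\textbf{(2) Sharpness.}
Fix $\gamma$ and $\varepsilon>0$. For $A,B,m>0$ and standard normal scalars $\eta_0,\eta_1$, take the marginals of
\[
 X_0=A\eta_0e_1,\qquad X_1=\eta_1(Ae_1+Be_2)+me_2 .
\]
By (F1), under $\pi_\gamma$ the pair $(\eta_0,\eta_1)$ is Gaussian with correlation $\varrho$, where $\varrho/(1-\varrho^2)=A^2/\gamma^2$. Under the independent coupling the correlation is zero.

For either coupling, changing $m$ translates $Y_t$ by a deterministic vector. It changes Eq.~\eqref{eq:thetascore} only through the term $mg^{-1/2}\sech\theta\;\E[Z_2\mid Y_t]$. As $m\to\infty$, both $W_2/m$ and $W_\pi/m$ tend to $1$, and so
\begin{equation}\label{eq:limit}
 \frac{\cA^\pi}{\omega_*^2}\longrightarrow\int_{-\ell/2}^{\ell/2}\sech^2\theta\ \E\big(\E[Z_2\mid Y_t]\big)^2\dd\theta
 =\int_{-\ell/2}^{\ell/2}\frac{v_t\sech^2\theta}{v_t+t^2B^2\zeta_t}\dd\theta .
\end{equation}
The equality is Gaussian conditioning, with $\zeta_t=\Var(\eta_1\mid Y_t\cdot e_1)$ and $Y_t\cdot e_1=A((1-t)\eta_0+t\eta_1)+\sqrt{v_t}Z_1$.

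For the independent coupling, $\zeta_t\ge(1-t)^2/(t^2+(1-t)^2)$ for every $A$. By dominated convergence, the limit in Eq.~\eqref{eq:limit} tends to $0$ as $B\to\infty$, uniformly in $A$. For $\pi_\gamma$, estimating $\eta_1$ by $Y_t\cdot e_1/A$ shows that $\zeta_t\le2(1-\varrho)+v_t/A^2$. For fixed $B$, the limit in Eq.~\eqref{eq:limit} therefore tends to $2\tanh(\ell/2)$ as $A\to\infty$.

Choose $\varepsilon$ small, then $B$ large, then $A$ large, and let $m\to\infty$. The limit of $(\cA^{\pi_\gamma}-\cA^{\mu_0\otimes\mu_1})/\omega_*^2$ is then as close to $2$ as we wish, while the last two terms of Eq.~\eqref{eq:Acompare} are $o(\omega_*^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The hyperbolic clock is $\theta=\ell(u-\frac12)$ in the notation of Appendix~\ref{app:entropy}. Hence $\widehat V^\pi(u)=\ell^2\widetilde V(\theta)$ and $\int_0^1\widehat V^\pi\dd u=\ell\cA^\pi$. Jensen's inequality in Eq.~\eqref{eq:thetascore} gives
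\[
 \widetilde V(\theta)\le\omega_\pi^2\sech^2\theta+2d\tanh^2\theta\le\max\{2d,\omega_\pi^2\},
\]
because $\sech^2\theta+\tanh^2\theta=1$. This proves Eq.~\eqref{eq:general}.

If $\gamma^2\ge1000(\varepsilon+W_2^2/d)$, then $g\ge0.998\,\gamma^2$, and Theorem~\ref{thm:cost} gives $W_{\pi_\gamma}^2\le1.95\,d\gamma^2$. Thus $\omega_{\pi_\gamma}^2\le2d$, which proves Eq.~\eqref{eq:mainsup}. With this bound on $\omega_{\pi_\gamma}$, Theorem~\ref{thm:entropy} gives $\cA^{\pi_\gamma}\le2\cE_0+2\cE_1+Cd\log(ed)$, which proves Eq.~\eqref{eq:mainint}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\begin{proof}
\textbf{(1) Lower bound.}
Let $n=d-k$, and let $P$ be the orthogonal projection onto the $n$-dimensional space normal to the two subspaces. Then $PX_0$ and $PX_1$ are deterministic, and so is $m_u=\alpha_uPX_0+\beta_uPX_1$. We have $|m_1-m_0|=R$. As in Eq.~\eqref{eq:score}, the time score at $Y=\alpha_uX_0+\beta_uX_1+\sigma_uZ$ is $\E[T\mid Y]$, where
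\[
 T=\big((\dot\alpha_uX_0+\dot\beta_uX_1)\cdot Z+\dot\sigma_u\xi\big)/\sigma_u .
\]
The vector $PZ=(PY-m_u)/\sigma_u$ is a function of $Y$, and
\[
 \E[T\mid PZ]=\big(\dot m_u\cdot PZ+\dot\sigma_u(|PZ|^2-n)\big)/\sigma_u .
\]
With $y_u=\sqrt{2n}\,\sigma_u$, Jensen's inequality gives
\begin{equation}\label{eq:hyp}
 V_p(u)\ge\frac{|\dot m_u|^2+2n\dot\sigma_u^2}{\sigma_u^2}=2n\,\frac{|\dot m_u|^2+\dot y_u^2}{y_u^2}.
\end{equation}
Since $y_0^2=y_1^2=2n\varepsilon$, Cauchy--Schwarz and (F4) give Eq.~\eqref{eq:lower}.

\textbf{(2) The minimax value.}
For two point masses at distance $W$, Eq.~\eqref{eq:lower} with $k=0$ shows that both quantities in Eq.~\eqref{eq:minimax} are at least $2d\ell_*^2$. Conversely, suppose that $W_2\le W$. Use a $W_2$-optimal coupling, $g=W^2/(2d)$ and the hyperbolic clock. Then $\omega_\pi^2\le2d$ and $\cosh\ell=1+g/(2\varepsilon)=\cosh\ell_*$. Eq.~\eqref{eq:general} gives the matching upper bound.

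\textbf{(3) DSBI.}
Let $x=W^2/(d\varepsilon)$. Then $\ell_*=\arccosh(1+x/4)\ge\log(1+x/2)$, so
\[
 \log(\gamma^2/\varepsilon)=\log\big(1000(1+x)\big)\le\ell_*+\log2000\le\ell_*+8 .
\]
The claim follows from Eq.~\eqref{eq:mainsup}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:previous}}\label{app:previous}

\begin{proof}
We use Eq.~\eqref{eq:hyp} with $n=d$. Since $\sigma_u^2\le\varepsilon+\gamma^2/4$, the integral of $|\dot m_u|^2/\sigma_u^2$ is at least $W^2/(\varepsilon+\gamma^2/4)$. If $\gamma^2\le8\varepsilon$, this is at least $W^2/(3\varepsilon)\ge\frac13W\sqrt{d/\varepsilon}$.

Otherwise, let $u_1=4\varepsilon/\gamma^2<\frac12$. Then $\sigma_{u_1}^2\ge2\varepsilon=2\sigma_0^2$. By Cauchy--Schwarz, the integral of $2d\dot\sigma_u^2/\sigma_u^2=\frac d2(\partial_u\log\sigma_u^2)^2$ over $[0,u_1]$ is at least $d(\log2)^2/(2u_1)$. Therefore
\[
 \int_0^1V_p\dd u\ge\frac{8W^2}{3\gamma^2}+\frac{d\gamma^2(\log2)^2}{8\varepsilon}\ge\frac{2\log2}{\sqrt3}\,W\sqrt{d/\varepsilon}\ge\tfrac13W\sqrt{d/\varepsilon}.\qedhere
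\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:allpaths}}\label{app:allpaths}

\begin{proof}
\textbf{(1) Upper bound.}
The Orlicz norm $\|T\|=\inf\{K>0:\E e^{|T|/K}\le2\}$ does not increase under conditional expectation. Eq.~\eqref{eq:chi} gives $\|\xi\|\le8\sqrt d$. Given $D$, the variable $D\cdot Z$ is centered Gaussian with variance at most $R^2$, so $\|D\cdot Z\|\le CR$. The time score in $u$ is $\ell$ times Eq.~\eqref{eq:thetascore}, and the bound follows.

\textbf{(2) Lower bound.}
After reversing time if necessary, there is an open ball $B$ with $\mu_0(B)>0$ at a distance $\delta>0$ from the support of $\mu_1$. Assume that $K(p)<\infty$, take any $K>K(p)$, and let $m(u)=\int_Bp_u>0$. Since $\E_{p_u}|\partial_u\log p_u|\le K$, Fubini's theorem shows that $m$ is absolutely continuous, with $\dot m=\E_{p_u}[\mathbf 1_B\,\partial_u\log p_u]$. Jensen's inequality under $p_u$ conditioned on $B$ gives
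\[
 |\dot m|\le Km\log\E_{p_u}\big[e^{|\partial_u\log p_u|/K}\mid B\big]\le Km\log(2/m).
\]
So $u\mapsto\log\log(2/m(u))$ is $K$-Lipschitz, and
\[
 K\ge\log\log\frac2{m(1)}-\log\log\frac2{m(0)} .
\]
As $\varepsilon\to0$, we have $\liminf m(0)\ge\mu_0(B)>0$, while $m(1)\le\mathbb P(\sqrt\varepsilon|Z|\ge\delta)\le2^{d/2}e^{-\delta^2/(4\varepsilon)}$. Hence $K\ge\log(1/\varepsilon)-O(1)$.
\end{proof}

\section{Preliminaries}\label{app:prelim}

\textbf{(F1) Entropic plans} \citep{csiszar1975,nutz2022}.
For marginals with finite second moments, Eq.~\eqref{eq:eot} has a unique minimizer. If a coupling has density $f_0(x_0)f_1(x_1)\exp(-|x_0-x_1|^2/(2\gamma^2))$ with respect to $\mu_0\otimes\mu_1$, with $\log f_i\in L^1(\mu_i)$, then it is this minimizer.

\medskip\noindent
\textbf{(F2) Information inequalities} \citep{cover2006}.
We use the chain rule and the data processing inequality for mutual information, and the fact that conditioning does not increase entropy. If $S$ is a random vector in $\R^d$ with finite entropy and $\widehat S$ is a function of $T$, then
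\[
 h(S)-\MI(S;T)=h(S\mid T)\le\tfrac d2\log\big(2\pi e\,\E|S-\widehat S|^2/d\big).
\]

\noindent
\textbf{(F3) Heat flow} \citep{stam1959,villani2000}.
Let $\mu$ have a finite second moment, and let $\rho_v=\mu*\N_v$. For $v>0$,
\[
 \frac{\mathrm d}{\mathrm dv}h(\rho_v)=\frac12\E_{\rho_v}|\nabla\log\rho_v|^2,\qquad
 \frac{\mathrm d}{\mathrm dv}\E_{\rho_v}|\nabla\log\rho_v|^2=-\E_{\rho_v}\|\nabla^2\log\rho_v\|_{\mathrm{HS}}^2 .
\]
Also $h(\rho_v)\downarrow h(\mu)\in[-\infty,\infty)$ as $v\downarrow0$. Indeed, convolution does not decrease entropy, and entropy is upper semicontinuous under weak convergence with convergence of second moments.

\medskip\noindent
\textbf{(F4) Hyperbolic distance.}
In the half-space $\{(m,y):m\in\R^n,\ y>0\}$ with metric $(|\mathrm dm|^2+\mathrm dy^2)/y^2$, the distance between $(m_0,y)$ and $(m_1,y)$ is $\arccosh\big(1+|m_1-m_0|^2/(2y^2)\big)$.

\end{document}
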